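# Federated Plurality Voting on Encoded Mallows Rankings: A Lower Bound for Every Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sima, Rana and Milenkovic proposed two federated methods for recovering the centroid of a Mallows distribution on $N$ items with scaling factor $\phi$. One averages Borda scores. The other holds a plurality vote on each coordinate of the Lehmer code, and is guaranteed only when $\phi+\phi^2<1+\phi^N$. We ask how far the second method can be improved by changing the code.

Let $\varepsilon=1-\phi\le 1/2$ and $w=\min\{N,1/\varepsilon\}$. We prove that every code with $k$ coordinates, over arbitrary alphabets, needs $\Omega\big(\varepsilon^{-2}\log(1/\delta)\,R/\log^2(eR)\big)$ rankings for plurality to return the centroid's codeword with probability $1-\delta$, where $R=\max\{1,Nw/k\}$. Matching the sample complexity of Borda's method therefore takes $\Omega(Nw)$ coordinates. For $\phi\ge1-1/N$ this is a constant fraction of the number of pairs of items. The bound extends to randomized ballots with a prescribed voting margin, and in that class $\Theta(Nw)$ ballots are necessary and sufficient.

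Short codes thus lose a polynomial factor in $1/\varepsilon$, but they need not break down. For each fixed $\phi$ we construct a code with $N+O(\log N)$ coordinates on which plurality succeeds, with sample complexity proportional to $\varepsilon^{-5}$.

## Introduction

In federated rank aggregation (FRA), $L$ clients hold private rankings and a server computes a consensus from short summaries. Sima, Rana and Milenkovic [1] analyzed two kinds of summary under the Mallows model: averages of positions, and plurality winners of Lehmer coordinates. Both need logarithmically many samples in $N$. However, the guarantee for voting stops near $\phi=0.618$, and averaging did better in their experiments.

This does not tell us whether the weakness lies in the Lehmer code or in coordinate-wise voting. Voting on all $\binom N2$ pairwise comparisons works for every $\phi$ with the optimal number of samples, so one might hope for a code that does as well with about $N$ coordinates. We show that there is none. Our results are the following.

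**1.** We prove a tradeoff between the number of coordinates and the number of samples that holds for every code (Theorems 1 and 2). With $O(N)$ coordinates and $N\ge1/\varepsilon$, voting has sample complexity at least $\varepsilon^{-3}$ up to logarithms. Borda's method has $\varepsilon^{-2}$.

**2.** We determine, up to absolute constants, how many ballots are needed to obtain the optimal voting margin. The answer is $N\min\{N,1/\varepsilon\}$ (Theorems 1 and 3).

**3.** We give a code of essentially the same length as the Lehmer code for which the protocol of [1] needs no upper restriction on $\phi$ (Theorem 4).

The next two sections discuss earlier work and define the model. The Main Results Section states the lemmas and theorems, and the Supplement proves them.

## Related Works

**Coordinate-wise aggregation.** Li, Mazumdar and Milenkovic [2] introduced Lehmer aggregation and the condition $\phi+\phi^2<1+\phi^N$. They observed that beyond it the most likely position of an item can be wrong. Caragiannis, Procaccia and Shah [3] showed that pairwise majorities recover the centroid from logarithmically many samples, and proved lower bounds for particular voting rules. Le Caillec et al. [6] recently studied Borda and Copeland aggregation over gossip networks. We know of no earlier bound relating length and sample complexity for all codes.

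**Lower bounds.** Sample complexity bounds for the Mallows model [3, 5] do not involve an encoding. Communication bounds for distributed estimation [7] and secure aggregation [8] count bits, so they do not limit the number of coordinates when alphabets are unrestricted.

**Tools.** Our square-root tolerance is modeled on a statistical query oracle of Feldman [9]. The lower bound uses hypercontractivity [10], a discrete Bochner argument in the spirit of [11], and projection onto the simplex as a smoothed maximum [12]. The constructions use periodic quantizers as in [13], the displacement law of Gnedin and Olshanski [14], positive definiteness of the Mallows kernel [15], and cover-free families [16].

## Preliminaries

A ranking $\sigma\in\mathbb S_N$ puts item $a$ in position $\sigma(a)$. We write $\tau_i$ for the item in position $i$ of $\tau$, and $\tau^i$ for $\tau$ with positions $i,i+1$ exchanged. Let $s_{ab}(\sigma)=1$ if $\sigma(a)<\sigma(b)$, and $-1$ otherwise. Throughout,
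$$N\ge2,\qquad \tfrac12\le\phi<1,\qquad \varepsilon=1-\phi,\qquad w=\min\{N,1/\varepsilon\}.$$
Thus $1/4\le\phi^{1/\varepsilon}\le1/e$. Smaller values of $\phi$ are covered by [1]. Logarithms are natural. The constants $c_0,c_1,C,C_0$ and those hidden in $\lesssim$ and $O(\cdot)$ are absolute unless $\phi$ is said to be fixed.

**The Mallows model.** The distribution with centroid $\tau$ is $P_\tau(\sigma)\propto\phi^{K(\tau,\sigma)}$, where $K$ is the Kendall distance. We use three standard facts (see [4, 14]).

- **(M1)** The variable $\xi_i=P_{\tau^i}/P_\tau-1=\phi^{s_{\tau_i\tau_{i+1}}}-1$ satisfies $|\xi_i|\le2\varepsilon$. Let $I$ contain no two consecutive indices, and condition on $\sigma$ up to exchanges within the pairs $\{\tau_i,\tau_{i+1}\}$, $i\in I$. Then the signs $s_{\tau_i\tau_{i+1}}$, $i\in I$, are independent, and each equals $1$ with probability $1/(1+\phi)$. In particular, these $\xi_i$ are conditionally centered.
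- **(M2)** The relative orders of disjoint intervals of $\tau$ are independent Mallows rankings. Hence the number of later items that overtake $a$ is at least $j$ with probability at most $\phi^j$, and likewise for the earlier items that $a$ overtakes. Thus $P_\tau(\pm(\sigma(a)-\tau(a))\ge j)\le\phi^j$ for either sign.
- **(M3)** Exchanging two items that $\sigma$ inverts lowers $K(\tau,\sigma)$ by at least one.

**Ballots and codes.** A *ballot* $f$ assigns to each ranking a probability vector on a finite alphabet. A sample $\sigma$ votes for the symbol $x$ with probability $f_x(\sigma)$. A *scheme* is a list of $k$ ballots, which may depend on $N$ and $\phi$. A *code* is a scheme of deterministic ballots that together determine $\sigma$. The Lehmer code is an example with $k=N$.

**Margins.** For a ballot $f$, put $p_x(\tau)=E_\tau f_x$. Its *near-winners* at tolerance $\gamma>0$ are
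$$W(\tau)=\Big\{x:\sqrt{p_x(\tau)}\ge\max_y\sqrt{p_y(\tau)}-\gamma\Big\}.$$
A ballot *separates* $\tau$ and $\tau'$ if $W(\tau)\cap W(\tau')=\emptyset$. A scheme is *$\gamma$-separating on* $\Omega\subseteq\mathbb S_N$ if any two centroids in $\Omega$ are separated by some ballot. Equivalently, a centroid in $\Omega$ can be decoded from any list of near-winners.

## Main Results: Limits of FRA by Plurality Voting

### From Samples to Margins

Algorithm 1 is the two-level vote of [1] with an arbitrary scheme in place of the Lehmer code. Ties are broken uniformly at random.

> **Algorithm 1: FRA by coordinate-wise plurality**
>
> 1. **Input:** a scheme, and $m_\ell$ independent samples from $P_\tau$ at each client $\ell\in[L]$. Let $M=\sum_\ell m_\ell$.
> 2. For each ballot, each client finds the most frequent vote among its samples (the *local winner*).
> 3. For each ballot, the server finds the most frequent local winner (the *global winner*), for instance from a secure sum of one-hot vectors.
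> 4. **Return** an estimate of $\tau$ computed from the $k$ global winners.

The first two lemmas show that a margin $\gamma$ corresponds to about $\gamma^{-2}$ samples.

**Lemma 1.** *Suppose every ballot has $\max_xp_x(\tau)\ge\beta\ge4\gamma^2$ and $|W(\tau)|\le r$, and that for all $\ell$,*
$$m_\ell\ge\gamma^{-2}\Big(\log\tfrac9\beta+(r+1)\big(1+\tfrac1L\log\tfrac k\delta\big)\Big).$$
*Then, with probability at least $1-\delta$, every ballot has fewer than $L/(r+1)$ local winners outside $W(\tau)$, and its global winner lies in $W(\tau)$.*

**Lemma 2.** *Let $\delta\le1/8$. Suppose that for every $\tau\in\Omega$ the global winners of a code form the codeword of $\tau$ with probability at least $1-\delta$. Then the code is $\gamma$-separating on $\Omega$ whenever $\gamma^2<1-(4\delta)^{1/(2M)}$.*

### A Lower Bound for Every Code

Each centroid must be separated from its $N-1$ neighbors $\tau^i$. We show that a ballot with margin of order $\varepsilon$ separates an average centroid from only $O(1/w)$ neighbors. No such bound holds at every centroid, so the argument must be global. A second obstacle is that Mallows noise does not make $p_x$ smooth: it can jump by order $\varepsilon$ when two particular items cross. We bound the smooth variation and the jumps separately.

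Assume $N\ge16$, and set
$$N'=\lfloor N/2\rfloor,\qquad n=\lceil w/4\rceil,\qquad \omega_i=\tfrac1N\max\{0,\min\{i,N'-i\}\}.$$
Then $n\varepsilon\le1$ and $N'+n+2\le N$. For vector-valued functions on $\mathbb S_N$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L^2$ inner product and norm under the uniform distribution. Put $\partial_ig(\tau)=g(\tau^i)-g(\tau)$. When positions $i,i+1,i+2$ of $\tau$ hold $a,b,c$, we display only those positions and define
$$H_ig(\tau)=g(cba)-g(cab)-g(bac)+g(abc),$$
$$Z_ig(\tau)=g(bac)+2g(acb)-2g(abc)-g(cab).$$
The following quantities measure slope, curvature and jumps:
$$\mathcal E=\sum_i\|\partial_ig\|^2,\qquad \mathcal H=\sum_{|i-j|\ge2}\|\partial_i\partial_jg\|^2+\sum_i\|H_ig\|^2,\qquad \mathcal Z=\sum_{i\le N'}\|Z_ig\|^2.$$

**Lemma 3.** *For any ballot and $0<\kappa\le1$, let $g_x=\sqrt{p_x+\kappa^2}$ and $\Lambda=\log(e/\kappa)$. Then $g=(g_x)_x$ satisfies*
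$$\mathcal E\lesssim\varepsilon^2\Lambda^2,\qquad\mathcal H\lesssim\varepsilon^4\Lambda^2,\qquad\mathcal Z\lesssim\varepsilon^2\Lambda^2/n.$$

The next inequality does not involve the Mallows model. Its constant depends neither on $N$ nor on the dimension of the target space.

**Lemma 4.** *For any functions $\pi,g$ from $\mathbb S_N$ to a Euclidean space,*
$$\sum_i\omega_i\langle\partial_i\pi,\partial_ig\rangle\lesssim\|\pi\|\sqrt{\mathcal H+\frac{\mathcal E}{n^2}}+\sqrt{\sum_i\omega_i\|\partial_i\pi\|^2}\;\sqrt{\mathcal Z+n\mathcal H+\frac{\mathcal E}n}.$$

Taking $\pi$ to be a smoothed indicator of the winning symbol gives the main result, for all $N\ge2$.

**Theorem 1.** *If a scheme with $k$ ballots is $\gamma$-separating on a set containing at least three quarters of $\mathbb S_N$, then $\kappa=\gamma/\varepsilon<1$ and*
$$k\ \gtrsim\ Nw\,\frac{\kappa^2}{\log^2(e/\kappa)}.$$

**Theorem 2.** *Let $\delta\le1/8$, and run Algorithm 1 with any code with $k$ coordinates, any $L\ge1$ and any sample sizes $m_\ell$. If, for at least three quarters of the centroids, the global winners form the correct codeword with probability at least $1-\delta$, then*
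$$M\ \gtrsim\ \frac{\log(1/\delta)}{\varepsilon^2}\cdot\frac{R}{\log^2(eR)},\qquad R=\max\Big\{1,\frac{Nw}k\Big\}.$$

Choosing the code at random, for example by relabeling the items, does not help. If a random code has error at most $\delta\le1/32$, then some realization has error at most $4\delta$ on three quarters of the centroids.

**Remark 1.** Borda's method needs only $M=O(\varepsilon^{-2}\log(N/\delta))$ samples, as we verify in the Supplement. Take $\delta=1/N$ with $N\ge8$. By Theorem 2, a code that matches this bound has $\Omega(Nw)$ coordinates, and a code with $O(N)$ coordinates exceeds it by a factor $\Omega(w/\log^2w)$.

### Schemes That Work for Every Scaling Factor

Theorem 1 is tight at the optimal margin.

**Theorem 3.** *There is a scheme with $O(Nw)$ ballots that is $c_0\varepsilon$-separating on $\mathbb S_N$. With this scheme, Algorithm 1 recovers every centroid with probability at least $1-\delta$ whenever*
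$$m_\ell\ge C\varepsilon^{-2}\max\big\{1,\tfrac1L\log\tfrac N\delta\big\}\quad\text{for all }\ell.$$

With about $N$ coordinates, the loss need only be polynomial.

**Theorem 4.** *There is a code with at most $N+O(\varepsilon^{-3}\log^3(2/\varepsilon)\log N)$ coordinates, each with alphabet $[N]$, whose global winners form the correct codeword with probability at least $1-\delta$, for every centroid, whenever*
$$m_\ell\ge C\varepsilon^{-5}\max\big\{\log\tfrac2\varepsilon,\tfrac1L\log\tfrac N\delta\big\}\quad\text{for all }\ell.$$
*For fixed $\phi$ and $L\ge2$, secure aggregation of this code takes $O(LN\log N\log L)$ bits in total.*

For fixed $\phi$, these are the orders obtained in [1] for the Lehmer code, without the condition $\phi+\phi^2<1+\phi^N$.

**Remark 2.** The lower bounds concern decoding from winners, and do not constrain a server that uses the vote counts. For $N\le1/\varepsilon$ the scheme of Theorem 3 is a code, while for larger $N$ it uses randomized ballots. For codes with $O(N)$ coordinates and large $N$, we place the best exponent of $1/\varepsilon$ between $3$ and $5$ but do not determine it.

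# Supplement

## Additional Proofs

### Proof of Lemma 1

Fix a ballot and a most likely symbol $x$. Partition the symbols outside $W(\tau)$ into at most $9/\beta$ groups, each of which is a single symbol or has probability at most $\beta/4$. A group of probability $q$ has $\sqrt{p_x}-\sqrt q\ge\gamma$. By the Chernoff bound, it gets at least as many of $m_\ell$ votes as $x$ with probability at most
$$\big(1-(\sqrt{p_x}-\sqrt q)^2\big)^{m_\ell}\le e^{-m_\ell\gamma^2}.$$
So a local winner lies outside $W(\tau)$ with probability at most $\exp(-(r+1)(1+\frac1L\log\frac k\delta))$. The probability that this happens at $L/(r+1)$ or more clients is at most $2^Le^{-L}\delta/k$. Otherwise, some near-winner gets more than $L/(r+1)$ client votes and beats every symbol outside $W(\tau)$. A union bound over the ballots finishes the proof. ∎

### Proof of Lemma 2

Fix $\tau\in\Omega$ and a coordinate. Let $x$ be the correct symbol and $y$ any other.

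Suppose independent voters each choose $y$ at least as often as $x$. Condition on which voters choose from $\{x,y\}$ and on all other votes. The count of $y$ then dominates a fair binomial, so $y$ wins at least as often as $x$. Applying this at both levels shows that $p_x\le p_y$ would contradict $\delta<1/2$. Hence $p_x>p_y$.

Let $p'$ be $p$ with the entries $x$ and $y$ exchanged. If the $M$ votes had law $p'$, then by symmetry $x$ would win with probability at most $\delta$. The event that $x$ wins therefore tests $p$ against $p'$ with total error at most $2\delta$. Le Cam's inequality gives
$$2\delta\ge\tfrac12\Big(\sum_z\sqrt{p_zp'_z}\Big)^{2M}=\tfrac12\big(1-(\sqrt{p_x}-\sqrt{p_y})^2\big)^{2M}.$$
Thus $W(\tau)=\{x\}$ for the stated $\gamma$. Since the code is injective, it is separating on $\Omega$. ∎

### Proof of Lemma 3

Fix a symbol and drop its subscript, so that $0\le f\le1$, $p=E_\tau f$ and $g=\sqrt{p+\kappa^2}$. We may assume $p>0$. Put $\vartheta=p\log(e/p)$ and $\Theta=\vartheta^2/g^2$.

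**Step 1: two moment bounds.** We claim the following for each fixed $\tau$.

(a) If each $\Phi_i$ is centered, bounded by $1$, and determined by the relative order of those of $\tau_i,\dots,\tau_{i+3}$ that exist, then $\sum_i(E_\tau f\Phi_i)^2\lesssim p\vartheta\le\vartheta^2$.

(b) For $j\ge i+2$, let $\eta_{ij}(\sigma)$ be bounded by $1$. Suppose it is unchanged by exchanging $\tau_l$ and $\tau_{l+1}$ whenever $l\in\{i,j\}$ or $l$ is at distance at least $2$ from both. Then $\sum_{i,j}(E_\tau f\eta_{ij}\xi_i\xi_j)^2\lesssim\varepsilon^4\vartheta^2$.

Bonami's inequality [10] states that a homogeneous multilinear polynomial $S$ of degree $d$ in independent uniform signs, with coefficient vector $\alpha$, has $\|S\|_q\le q^{d/2}|\alpha|$ for $q\ge2$. By Jensen's inequality, it also holds for independent centered variables in $[-1,1]$, since these are conditional expectations of uniform signs. Hölder's inequality with $q=2\log(e/p)$ then gives
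$$E_\tau fS\le p^{1-1/q}\|S\|_q\lesssim p\log^{d/2}(e/p)\,|\alpha|.$$
Maximizing over unit vectors $\alpha$ proves (a), because by (M2) the $\Phi_i$ in each residue class modulo $4$ are independent.

For (b), first restrict $i,j$ to a set $I$ as in (M1). Under the conditioning in (M1), the $\eta_{ij}$ are constants. So $S=\sum\alpha_{ij}\eta_{ij}\xi_i\xi_j$ has $\|S\|_q\le4\varepsilon^2q|\alpha|$, and the same argument applies. Now select indices by fair coin flips, and let $I$ consist of the selected indices with no selected neighbor. Each pair with $j\ge i+2$ lies in $I$ with probability at least $2^{-6}$. Averaging over $I$ proves (b).

**Step 2: slope and curvature of $p$.** Let $v_i$ be the largest value of $|p(\tau')-p(\tau)|$ over rearrangements $\tau'$ of the positions in $\{i,i+1,i+2\}\cap[N]$. The corresponding likelihood ratios are $1+O(\varepsilon)$, so (a) gives
$$v_i\lesssim\varepsilon p,\qquad\sum_iv_i^2\lesssim\varepsilon^2p\vartheta.\tag{1}$$
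For $|i-j|\ge2$ we have $\partial_i\partial_jp=E_\tau f\xi_i\xi_j$. Also,
$$H_ip=E_\tau f\,(\phi^{s_{ab}}-1)(\phi^{s_{bc}+s_{ac}}-1).$$
The factor multiplying $f$ here is $O(\varepsilon^2)$. It is centered because $H_i$ annihilates constants. By (a) and (b),
$$\sum_{|i-j|\ge2}(\partial_i\partial_jp)^2+\sum_i(H_ip)^2\lesssim\varepsilon^4\vartheta^2.\tag{2}$$

**Step 3: jumps of $p$.** Let $i\le N'$, and let $a,b,c,d$ occupy positions $i,\dots,i+3$. Expanding the likelihood ratios gives
$$Z_ip=E_\tau f\,\big(-\varepsilon(s_{ab}+s_{bc}+s_{ca})+O(\varepsilon^2)\big).$$
Write $\Gamma_{abcd}=s_{ab}+s_{bc}+s_{cd}+s_{da}$. Then
$$2(s_{ab}+s_{bc}+s_{ca})=\Gamma_{abcd}+\Gamma_{abdc}+\Gamma_{adbc}.$$
The function $\Gamma_{acbd}$ changes sign under $a\leftrightarrow b$ and under $c\leftrightarrow d$. Hence $\eta=s_{ab}s_{cd}\Gamma_{acbd}$ is invariant under both exchanges. Define
$$Y_i(\tau)=\varepsilon^{-2}E_\tau f\eta\,\xi_i\xi_{i+2}=E_\tau f\,(\Gamma_{acbd}+O(\varepsilon)).$$
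Rearranging four consecutive positions changes $P_\tau$ by a factor $1+O(\varepsilon)$. Therefore
$$Z_ip(\tau)=-\tfrac\varepsilon2\big(Y_i(acbd)+Y_i(adbc)+Y_i(abdc)\big)+\varepsilon^2E_\tau f\Phi_i,\tag{3}$$
where $\Phi_i=O(1)$ depends only on the relative order of $a,b,c,d$. It is centered, since all other terms in (3) vanish for $f\equiv1$.

We now gain a factor $1/n$ by averaging over centroids. Fix a ranking $\rho$ and $0\le t<n$, and put $j=i+2+t$. Let $\rho_{i,t}$ be obtained from $\rho$ by moving the items $c,d$ in positions $j,j+1$ up to positions $i+2,i+3$. Then
$$Y_i(\rho_{i,t})=\varepsilon^{-2}E_\rho\Big[f\,\xi_i\xi_j\,\eta\prod_z\phi^{s_{zc}+s_{zd}}\Big].$$
Here $\xi_i,\xi_j$ refer to $\rho$, the function $\eta$ is that of $\rho_{i,t}$, and $z$ ranges over the $t$ items passed.

The product over $z$ equals $P_{\rho_{i,t}}/P_\rho$, and lies in $[1/16,16]$ because $n\varepsilon\le1$. It is symmetric in $c,d$ and in the items passed. So $\eta$ times this product has the invariance required in (b), and $g(\rho_{i,t})\ge g(\rho)/4$. It follows that
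$$\sum_{i\le N'}\sum_{t<n}\frac{Y_i(\rho_{i,t})^2}{g(\rho_{i,t})^2}\lesssim\Theta(\rho).$$
Each map $\rho\mapsto\rho_{i,t}$ is a bijection. Writing $\bar\Theta$ for the uniform average of $\Theta$, we obtain $\sum_{i\le N'}\|Y_i/g\|^2\lesssim\bar\Theta/n$. The value of $g$ changes by a bounded factor under the rearrangements in (3). Thus (3), (a) and $\varepsilon^2\le1/n$ give
$$\sum_{i\le N'}\|(Z_ip)/g\|^2\lesssim\varepsilon^2\bar\Theta/n.\tag{4}$$

**Step 4: passing to $g$.** The first two derivatives of $\sqrt{p+\kappa^2}$ in $p$ are $O(1/g)$ and $O(1/g^3)$. The values of $p$ in any one of our differences agree up to a bounded factor. Taylor's formula gives $|\partial_ig|\lesssim v_i/g$ and
$$|H_ig|\lesssim\frac{|H_ip|}g+\frac{v_i^2}{g^3},\qquad|Z_ig|\lesssim\frac{|Z_ip|}g+\frac{v_i^2}{g^3},\qquad|\partial_i\partial_jg|\lesssim\frac{|\partial_i\partial_jp|}g+\frac{v_iv_j}{g^3}.$$
For the last bound, interpolate the four values of $p$ bilinearly and integrate the mixed derivative. By (1), $(\sum_iv_i^2)^2/g^6\lesssim\varepsilon^4\Theta$. So by (1), (2) and (4), this symbol contributes $O(\varepsilon^2\bar\Theta)$, $O(\varepsilon^4\bar\Theta)$ and $O(\varepsilon^2\bar\Theta/n)$ to $\mathcal E$, $\mathcal H$ and $\mathcal Z$, respectively.

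Finally, $\Theta\lesssim p\Lambda^2$. This is immediate for $p\ge\kappa^2$. For $u=p/\kappa^2<1$, it follows from $\Theta\le pu(2\Lambda+\log\frac1u)^2$. Summing over the symbols, with $\sum_xp_x=1$, proves the lemma. ∎

### Proof of Lemma 4

We repeatedly use that a fixed rearrangement of positions preserves the uniform distribution, and hence all norms.

For items $a\ne c$, remove $c$ from $\tau$ and reinsert it next to $a$. Let $\Delta_{ac}(\tau)$ be the value of $g$ with $c$ just before $a$, minus its value with $c$ just after $a$. If $a=\tau_i$ and $c$ follows $a$, this is $\partial_ig$ at a rearrangement of $\tau$.

When $\tau(a)\le N'$, call the $n$ items following $a$ its *window*. Let $D_a(\tau)$ be the average of $\Delta_{ac}(\tau)$ over $c$ in the window. Then $\|D_{\tau_i}\|\le\|\partial_ig\|$. Set
$$V_a=\omega_{\tau(a)}D_a,\qquad F_i(\tau)=V_{\tau_i}(\tau)-V_{\tau_{i+1}}(\tau),$$
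with $V_a=0$ when $\tau(a)\ge N'$. Since $\partial_i$ is self-adjoint and $F_i=0$ for $i\ge N'$,
$$\sum_i\omega_i\langle\partial_i\pi,\partial_ig\rangle=\Big\langle\pi,\sum_i\partial_iF_i\Big\rangle+\sum_{i<N'}\langle\partial_i\pi,\omega_i\partial_ig-F_i\rangle.$$
By Cauchy–Schwarz, it suffices to prove
$$\sum_{i<N'}\omega_i^{-1}\|\omega_i\partial_ig-F_i\|^2\lesssim\mathcal Z+n\mathcal H+\mathcal E/n,\tag{5}$$
$$\Big\|\sum_i\partial_iF_i\Big\|^2\lesssim\mathcal H+\mathcal E/n^2.\tag{6}$$

**Step 1: proof of (5).** With $a=\tau_i$ and $b=\tau_{i+1}$,
$$\omega_i\partial_ig-F_i=\omega_i(\partial_ig-D_a+D_b)+(\omega_{i+1}-\omega_i)D_b.$$
Since $|\omega_{i+1}-\omega_i|\le1/N\le\omega_i$, the second term contributes $O(\mathcal E/N)$. For the first, $\Delta_{ab}=\partial_ig$ gives
$$\partial_ig-D_a+D_b=\frac1n\sum_{t=2}^n\big(\partial_ig-\Delta_{a\tau_{i+t}}+\Delta_{b\tau_{i+t}}\big)+\frac1n\Delta_{b\tau_{i+n+1}}.$$
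The last term contributes $O(\mathcal E/n^2)$. Let $\tau'$ be $\tau$ with $\tau_{i+t}$ moved to position $i+2$. By the definition of $Z_i$, the summand with index $t$ equals
$$Z_ig(\tau')+\partial_ig(\tau)-\partial_ig(\tau').$$
The difference $\partial_ig(\tau)-\partial_ig(\tau')$ telescopes into at most $n$ terms $\partial_j\partial_ig$ with distinct $j\ge i+2$. So the summand has squared norm at most $2\|Z_ig\|^2+2n\sum_{j\ge i+2}\|\partial_j\partial_ig\|^2$. Averaging over $t$ and summing over $i$ proves (5).

**Step 2: the functions $V_a$ vary slowly.** We claim that
$$G:=\sum_a\sum_j\|\partial_jV_a\|^2\lesssim\mathcal H+\mathcal E/n^2.\tag{7}$$
Index the first sum by the position $i$ of $a$. We may assume that $a$ has position at most $N'$ in both $\tau$ and $\tau^j$, since otherwise $V_a$ vanishes at both.

The weight of $a$ changes only for $j\in\{i-1,i\}$, and by at most $1/N$. Its window changes only for $j\in\{i-1,i,i+n\}$, and by one item. These changes contribute $O(\mathcal E/n^2)$.

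For an item $c=\tau_{i+t}$ in both windows, the difference $\Delta_{ac}(\tau^j)-\Delta_{ac}(\tau)$ takes one of three forms.

- If the exchange involves $c$, it is zero.
- If the exchange involves $a$ and an item other than $c$, it is $\pm H_jg$ at a rearrangement of $\tau$.
- Otherwise it is $\partial_{j'}\partial_ig$ at a rearrangement of $\tau$, where $j'=j+1$ if $i<j<i+t-1$ and $j'=j$ if not. Here $|j'-i|\ge2$, and $j\mapsto j'$ is injective.

For each $t$, the squared norms therefore sum over $i$ and $j$ to $O(\mathcal H)$. Averaging over $t$ proves (7).

**Step 3: proof of (6).** Put $X_i=\partial_iF_i$ and
$$q_i=\tfrac12\|X_i\|^2+\tfrac12\|X_{i+1}\|^2+2\langle X_i,X_{i+1}\rangle.$$
Since $X_{N-1}=0$,
$$\Big\|\sum_iX_i\Big\|^2=\tfrac12\|X_1\|^2+\sum_{|i-j|\ge2}\langle X_i,X_j\rangle+\sum_{i=1}^{N-2}q_i.$$
The first term is $O(\mathcal E/N^2)$, because $\omega_1,\omega_2\le2/N$. For $|i-j|\ge2$, the operators $\partial_i$ and $\partial_j$ commute, so $\langle X_i,X_j\rangle=\langle\partial_jF_i,\partial_iF_j\rangle$. Moreover, $\partial_jF_i=\partial_jV_a-\partial_jV_b$ with $a=\tau_i$ and $b=\tau_{i+1}$. The second term is thus at most $4G$.

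To bound $q_i$, partition $\mathbb S_N$ into hexagons by rearranging positions $i,i+1,i+2$:
$$abc\to bac\to bca\to cba\to cab\to acb\to abc.$$
For $e\in\mathbb Z/6$, let $y_e$ be the value of $X_i$ or $X_{i+1}$ at the start of the $e$th edge, according to the exchange made along that edge. Since $X_j(\tau^j)=-X_j(\tau)$, the hexagon contributes
$$\sum_e y_e\cdot(y_e-y_{e-1}-y_{e+1})\tag{8}$$
to $N!\,q_i$. Freeze $V_a,V_b,V_c$ at their values at one vertex. The resulting sequence $y^0$ is $-2$ times
$$(V_a-V_b,\ V_a-V_c,\ V_b-V_c,\ V_b-V_a,\ V_c-V_a,\ V_c-V_b).$$
It satisfies $y^0_e=y^0_{e-1}+y^0_{e+1}$, so it lies in the kernel of the symmetric form (8). Hence (8) is at most $3\sum_e|y_e-y_e^0|^2$. This is bounded by a constant times the sum of the squared increments of $V_a,V_b,V_c$ around the hexagon. Therefore $\sum_iq_i\lesssim G$, and (7) gives (6). ∎

### Proof of Theorem 1

Let $\Omega$ be the set on which the scheme separates. For each $i$, at least half of all rankings $\tau$ have both $\tau$ and $\tau^i$ in $\Omega$.

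Suppose a ballot separates $\tau$ and $\tau^i$, and write $u=\max_x\sqrt{p_x}$. If $x$ attains $u(\tau)$, then (M1) gives
$$\sqrt{p_x(\tau^i)}\ge\sqrt\phi\,u(\tau)\ge\phi\,u(\tau^i).$$
Since $x\notin W(\tau^i)$, we get $u(\tau^i)>\kappa$. By symmetry $u(\tau)>\kappa$. In particular $\kappa<1$. For $N<16$ the theorem now follows from $k\ge1$, so assume $N\ge16$.

Fix a ballot, take $g$ as in Lemma 3, and put $\lambda=\gamma/6$. Let $\pi(\tau)$ be the Euclidean projection of $g(\tau)/\lambda$ onto the probability simplex. Projections onto convex sets are firmly nonexpansive, so at every $\tau$,
$$\partial_i\pi\cdot\partial_ig\ge\lambda|\partial_i\pi|^2.\tag{9}$$
The projection has the form $\pi_x=(g_x/\lambda-\theta)_+$ for some $\theta$, and its entries are at most $1$. Hence $\pi$ is supported on symbols with $g_x>\max_yg_y-\lambda$.

Suppose this ballot separates $\tau$ and $\tau^i$. At both rankings, $u-\gamma\ge\kappa/2$. The function $\sqrt{z^2+\kappa^2}$ has slope greater than $1/3$ for $z\ge\kappa/2$. So at both rankings, every symbol outside $W$ has $g_x<\max_yg_y-2\lambda$, and $\pi$ is supported on $W$. The two sets $W$ are disjoint, which gives
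$$(\pi(\tau)-\pi(\tau^i))\cdot g(\tau)\ge\lambda.$$
Adding the symmetric inequality, we obtain
$$\partial_i\pi(\tau)\cdot\partial_ig(\tau)\ge2\lambda.\tag{10}$$

Let $J=\sum_i\omega_i\langle\partial_i\pi,\partial_ig\rangle$. By (9) and (10), the values of $J$ for the $k$ ballots sum to at least $\lambda\sum_i\omega_i\gtrsim\gamma N$.

On the other hand, Lemmas 3 and 4, together with (9), $\|\pi\|\le1$ and $n\varepsilon\le1$, give
$$J\lesssim\frac{\varepsilon\Lambda}n+\sqrt{\frac J\lambda}\cdot\frac{\varepsilon\Lambda}{\sqrt n}.$$
Since $\gamma<\varepsilon$, this implies $J\lesssim\varepsilon^2\Lambda^2/(n\gamma)$ for each ballot. Therefore $k\gtrsim Nn\kappa^2/\Lambda^2$. ∎

### Proof of Theorem 2

Let $\gamma^2=1-(4\delta)^{1/(2M)}$ and $\kappa=\gamma/\varepsilon$. Apply Lemma 2 and Theorem 1 to tolerances increasing to $\gamma$. This gives $\kappa\le1$ and $\kappa^2/\log^2(e/\kappa)\lesssim1/R$. Either $\kappa^2\le1/R$ or $\log(e/\kappa)\le\log(eR)$. In both cases $\kappa^2\lesssim\log^2(eR)/R$. Since $\delta\le1/8$ and $\gamma\le1/2$,
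$$\frac{\log(1/\delta)}{6M}\le-\log(1-\gamma^2)\le2\gamma^2\lesssim\frac{\varepsilon^2\log^2(eR)}R.\qquad∎$$

### Proof of Theorem 3 and Remark 1

For a function $h$ of positions, the mean $\mu_t(h)=E_\tau h(\sigma(\tau_t))$ does not depend on $\tau$. Let $\sigma^-<\sigma^+$ be the two positions that $\sigma$ gives to $\tau_t$ and $\tau_{t+1}$. By (M1),
$$\mu_{t+1}(h)-\mu_t(h)=\frac{\varepsilon}{1+\phi}E_\tau\big[h(\sigma^+)-h(\sigma^-)\big].\tag{11}$$
Take an interval of $\lceil w\rceil$ items of $\tau$ containing this pair. Permuting the pair and any third item of the interval changes Kendall distances by $O(w)$, and hence changes probabilities by a bounded factor. So the third item falls between the other two with probability $\gtrsim1$. It follows that
$$E_\tau[\sigma^+-\sigma^-]\gtrsim w.\tag{12}$$

For $h(z)=z$, consecutive mean positions thus differ by $\Omega(\varepsilon w)$. By (M2) and the range $[N]$, positions are subexponential with scale $O(w)$. Bernstein's inequality and a union bound over the items give the bound for Borda's method in Remark 1.

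**The case $N\le1/\varepsilon$.** Use all pairwise comparisons. By (M3), the wrong order is at most $\phi$ times as likely as the right one. The square roots of the two probabilities differ by at least $(1-\sqrt\phi)/\sqrt2>\varepsilon/3$.

**The case $N>1/\varepsilon$.** Let $s=\lceil C_0w\rceil$ with $C_0$ large. For each item $a$ we give $O(w)$ ballots that separate any two centroids placing $a$ in different positions $t<t'$.

The first ballot is $\lfloor2\sigma(a)/s\rfloor$. By (M2), it is within $1$ of $\lfloor2\tau(a)/s\rfloor$ with probability at least $0.99$. For $\gamma\le1/4$, its near-winners are among these three symbols. It therefore handles $t'-t>2s$.

For $t'-t\le2s$, consider the triangle waves
$$h_0(z)=\frac{\operatorname{dist}(z,16s\mathbb Z)}{8s},\qquad h_1(z)=h_0(z+4s).$$
One of them, say $h$, is linear on $[t-s,t'+s]$. Apply (11) to each consecutive pair of positions from $t$ to $t'$. By (M2), the expected length of $[\sigma^-,\sigma^+]$ outside the linear stretch is at most $4\phi^s/\varepsilon\le4e^{-C_0}w$. So by (12), for large $C_0$, all these increments have the same sign and size at least $c_1\varepsilon$. Hence $|\mu_{t'}(h)-\mu_t(h)|\ge c_1\varepsilon$.

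For each $h\in\{h_0,h_1\}$ and each multiple $\theta\in[0,1]$ of $c_1\varepsilon/2$, add the binary ballot
$$f_1(\sigma)=\tfrac12\big(1+h(\sigma(a))-\theta\big).$$
It has $p_1-p_0=\mu_{\tau(a)}(h)-\theta$. Some $\theta$ lies between $\mu_t(h)$ and $\mu_{t'}(h)$, at distance at least $c_1\varepsilon/4$ from both. Since $|\sqrt{p_1}-\sqrt{p_0}|\ge|p_1-p_0|/\sqrt2$, that ballot separates the two centroids for $\gamma\le c_1\varepsilon/6$.

In both cases, Lemma 1 with $\beta=1/4$ and $r=3$ gives the sample bound. ∎

### Proof of Theorem 4

Let $\nu=\lceil C_0\varepsilon^{-1}\log(2/\varepsilon)\rceil$ with $C_0$ large, and let $T=2\nu$. Choose a family $\mathcal A$ of nonempty sets of items with the following property: for any two items and any fewer than $T$ other items, some member contains the two and avoids the others. A random set of density $1/T$ meets a given requirement with probability at least $1/(eT^2)$. There are at most $N^{T+2}$ requirements, so $O(T^3\log N)$ sets suffice.

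The code lists the item in each position $T<t\le N-T$, together with the first and last item of each set in $\mathcal A$.

**Injectivity.** Suppose two rankings first differ in a position $t\le T$. Some member of $\mathcal A$ contains both items found in that position and avoids the common prefix. Its first item distinguishes the rankings. The case where they last differ after position $N-T$ is symmetric. In the remaining case, they differ in a listed position.

**Margins of the set coordinates.** Let $a$ be the first item of $A\in\mathcal A$ under $\tau$. By (M2), no later item overtakes $a$ with probability at least $\varepsilon$, so $p_a\ge\varepsilon$. For any other $b\in A$, exchanging $a$ and $b$ and using (M3) gives $p_b\le\phi p_a$. The margin is at least $\varepsilon^{3/2}/2$. Last items are treated in the same way.

**Margins of the position coordinates.** Let $B(j,t)=P_\tau(\sigma(\tau_j)=t)$ and $(\phi)_m=\prod_{i=1}^m(1-\phi^i)$. Suppose $\tau_j$ overtakes $l$ earlier items and is overtaken by $r$ later ones, so that it lands at $t=j+r-l$. Count the inversions involving $\tau_j$, those within the items above it, those within the items below it, and those between the two groups. This shows that the probability of $(l,r)$ is
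$$\frac{\varepsilon\,\phi^{lr+l+r}}{(\phi)_l(\phi)_r}\cdot\frac{(\phi)_{j-1}(\phi)_{N-j}(\phi)_{t-1}(\phi)_{N-t}}{(\phi)_{j-1-l}(\phi)_{N-j-r}(\phi)_N}.$$
As $j$ and $N-j$ tend to infinity, the second factor tends to $(\phi)_\infty$. By (M2), the limit is a probability law with the same tail bounds on $l$ and $r$. Let $Q$ be the law of $r-l$ in this limit, which is the displacement law of [14].

If $T<t\le N-T$ and $l,r\le\nu$, all seven indices in the second factor are at least $\nu$. That factor then equals $(\phi)_\infty(1+O(\phi^\nu/\varepsilon))$. The terms with $\max\{l,r\}>\nu$ have mass at most $2\phi^\nu$ under either law. Hence, for every $j$ and every listed position $t$,
$$|B(j,t)-Q(t-j)|\lesssim\phi^\nu/\varepsilon.\tag{13}$$

The kernel
$$\phi^{K(\tau,\sigma)}=\prod_{a<b}\tfrac12\big(1+\phi+\varepsilon\,s_{ab}(\tau)s_{ab}(\sigma)\big)$$
is a product of positive semidefinite kernels. For uniform $\tau$, the matrix $B/N$ is the joint law of $(\tau(a),\sigma(a))$. So $B$ is symmetric and positive semidefinite. Passing to the limit, there are vectors $z_j$ with $\langle z_j,z_t\rangle=Q(t-j)$. In particular $Q(0)=\max Q$, and the tail bounds give $Q(0)\gtrsim\varepsilon$.

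Fix $d\ne0$. Since $Q$ sums to $1$, some positive integer $m\le2/Q(0)$ has $Q(md)\le Q(0)/2$. The triangle inequality $|z_0-z_{md}|\le m|z_0-z_d|$ yields
$$Q(0)-Q(d)\ge\frac{Q(0)-Q(md)}{m^2}\ge\frac{Q(0)^3}8.$$
Thus $\sqrt{Q(0)}-\sqrt{Q(d)}\gtrsim\varepsilon^{5/2}$. For large $C_0$, (13) shows that in each position coordinate the correct item has probability $\gtrsim\varepsilon$ and margin $\gtrsim\varepsilon^{5/2}$.

**Samples and communication.** Apply Lemma 1 with $r=1$, with $\beta$ of order $\varepsilon$, and with $\gamma$ a small multiple of $\varepsilon^{5/2}$. This gives the sample bound. It also shows that a strict majority of the clients hold the correct symbol in every coordinate. The server can therefore find the global winners by bitwise majority on their binary expansions. This takes $k\lceil\log_2N\rceil$ secure sums modulo $L+1$, which for fixed $\phi$ is $O(LN\log N\log L)$ bits in total. ∎
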